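# Posterior Decoupling in Sparse Linear Systems Stops at the Square Root of the System Size

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Wang and Guo showed that belief propagation (BP) asymptotically computes the posterior distribution of each single input symbol of a large sparse linear system. This paper determines how many symbols can be described jointly by one distribution per symbol. The $K$ inputs have a finite alphabet and equal powers. The matrix has independent sparse antipodal entries, with degrees that grow more slowly than every power of $K$. The fixed-point equation for the efficiency is assumed to have a unique, strictly stable solution. It is proved that the joint posterior of $n$ symbols, chosen independently of the matrix, approaches the product of its exact marginals if and only if $n=o(\sqrt K)$. For $n\sim c\sqrt K$, the limiting divergence and total variation distance are found in closed form. For $n\gg\sqrt K$, the posterior is asymptotically singular to every product distribution, including the one reported by BP. No side information or low-SNR assumption is needed.**

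## I. Introduction

Suppose that $K$ independent symbols are mixed by a known matrix and observed in Gaussian noise, as in code-division multiple access (CDMA). The observation makes the symbols dependent. Practical soft-output detectors, belief propagation (BP) among them, nevertheless report one distribution per symbol. This paper asks for how many symbols such a report can replace the joint posterior.

The behavior of one symbol is well understood. Using the replica method, Tanaka [2] and Guo and Verdú [3] found that each symbol effectively passes through a scalar Gaussian channel. Its signal-to-noise ratio (SNR) is reduced by a factor, the efficiency, which solves a fixed-point equation. Montanari and Tse [4] gave a rigorous analysis for sparse matrices and binary inputs. Wang and Guo [1], [5] treated general inputs. They showed that, when the fixed point is unique, BP and maximum *a posteriori* (MAP) estimation assign asymptotically the same posterior to each symbol.

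Less is known about groups of symbols. Decoupling of a fixed number of symbols is studied in [6], [7], and is proved for general inference problems after a small perturbation in [8], [10]. The pinning lemma of [8], [9] also covers $o(\sqrt K)$ symbols, but only after a random positive fraction of the inputs has been revealed. For binary inputs and matrices of small norm, covariance bounds follow from [11] without revealing anything. Pair correlations have been computed for spin glasses at high temperature [12]. Growing groups have been studied in mean-field models without disorder, where $o(K)$ variables decouple [13]. To our knowledge, the size at which decoupling fails has not been determined for the systems of [1].

This paper determines that size for the doubly Poisson ensemble of [1], with a finite alphabet, equal powers, antipodal entries and a common normalization. The fixed point is assumed unique and strictly stable. For $n$ symbols chosen independently of the matrix, the results are as follows.

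(i) The expected divergence of their posterior from the product of its marginals is asymptotic to $\theta n^2/K$, with an explicit $\theta>0$, whenever $K^a\le n\le K^{1-a}$ for some $a>0$.

(ii) The total variation distance rises from 0 to 1 on the scale $n\asymp\sqrt K$, along an explicit curve.

(iii) For $n\gg\sqrt K$, no product distribution approximates the posterior. Hence the equivalence in [1] cannot be extended past this scale by any symbol-by-symbol detector.

The main difficulty is precision. The sandwich argument of [1] shows that distant symbols carry $o(1)$ information about a given one. Here that information must be evaluated when it is of order $K^{-1/2}$. We use the sandwich only to place the system near the fixed point, and then prove that the information obeys a contracting recursion. The upper bound in this recursion needs approximate independence only *after* symbols have been revealed, which is what pinning supplies.

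Section II gives the model and Section III the results. Section IV analyzes one iteration of BP. Section V evaluates the divergence and Section VI the total variation distance. Section VII concludes.

## II. Model and Formulation

### A. Linear System

The system is
$$\boldsymbol Y=\boldsymbol S\boldsymbol X+\boldsymbol N,\qquad \boldsymbol N\sim\mathcal N(0,\boldsymbol I).\tag{1}$$
The symbols $X_1,\dots,X_K$ are independent and identically distributed (i.i.d.) with law $P_X$, whose support $\mathcal X\subset\mathbb R$ is finite and has at least two points. The SNR is arbitrary and is absorbed in $P_X$.

The $L\times K$ matrix $\boldsymbol S$ is known to the receiver. Its entries are i.i.d., equal to $0$ with probability $1-p$ and to $\pm\Lambda^{-1/2}$ with probability $p/2$ each. The factor graph joins chip $l$ to symbol $k$ when $S_{lk}\ne0$. Put $\Gamma=Kp$.

### B. The Large-Sparse-System Limit

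All limits are taken along sequences with
$$K\to\infty,\quad \frac KL\to\beta\in(0,\infty),\quad \frac{Lp}{\Lambda}\to1,\quad \Lambda\to\infty,\quad \Lambda=K^{o(1)}.\tag{2}$$
The last condition ensures the no-short-cycle property of [1]. Deleting $K^{o(1)}$ rows or columns preserves (2). A statement proved along every sequence (2) therefore holds uniformly over such deletions.

### C. The Scalar Channel

Let $V_\gamma$ be the posterior variance of $X\sim P_X$ given $\sqrt\gamma X+N$, and let $\mathcal E(\gamma)=\mathsf EV_\gamma$. Throughout the paper we assume that
$$\eta^{-1}=1+\beta\,\mathcal E(\eta)\tag{3}$$
has a unique solution, and that
$$\lambda:=\beta\eta^2\,\mathsf EV_\eta^2<1.\tag{4}$$
Since $\mathcal E'(\gamma)=-\mathsf EV_\gamma^2$ [15], $\lambda$ is the slope at $\eta$ of $\gamma\mapsto1/(1+\beta\mathcal E(\gamma))$. Uniqueness already forces $\lambda\le1$, so (4) excludes only tangency. Define
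$$m=\mathcal E(\eta),\qquad \theta=\frac{\beta\eta^2m^2}{4(1-\lambda)}=\frac{(1-\eta)^2}{4\beta(1-\lambda)}.\tag{5}$$

### D. Joint Posteriors

For a set $A$ of symbols, $\mu_A$ is the posterior of $\boldsymbol X_A$ given $\mathcal F=\sigma(\boldsymbol Y,\boldsymbol S)$, and $\mu_A^\otimes=\prod_{k\in A}\mu_k$. Divergence in nats is denoted by $D(\cdot\|\cdot)$ and total variation distance by $d_{\rm TV}$.

For a probability mass function (pmf) $\nu$ on $\mathcal X$, $\langle\nu\rangle$ is its mean. The norm $\|\cdot\|$ is the $\ell_1$ norm. Constants $C$ depend only on $P_X$ and $\beta$. Factors $K^{o(1)}$ may depend on fixed auxiliary parameters.

## III. Main Results

Assume (2)–(4). In Theorems 1–3, $A$ is a deterministic set of $n$ symbols.

### A. The Decoupling Threshold

*Theorem 1 (Divergence):* If $K^a\le n\le K^{1-a}$ for some fixed $a>0$, then
$$\mathsf E\,D(\mu_A\|\mu_A^\otimes)=(\theta+o(1))\frac{n^2}{K}.$$

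The product $\mu_A^\otimes$ minimizes $D(\mu_A\|\cdot)$ among product pmfs. Theorem 1 thus gives the least excess logarithmic loss of a symbol-by-symbol detector.

*Theorem 2 (Total variation):* If $n/\sqrt K\to c\in[0,\infty]$, then
$$d_{\rm TV}(\mu_A,\mu_A^\otimes)\to2\Phi\big(c\sqrt{\theta/2}\big)-1$$
in probability, where $\Phi$ is the standard Gaussian distribution function.

*Theorem 3 (Converse for all products):* There is $\kappa>0$, depending only on $P_X$ and $\beta$, such that if $n/\sqrt K\to c\in(0,\infty]$, then
$$\inf_{Q\text{ product}}d_{\rm TV}(\mu_A,Q)\ge1-e^{-\kappa c^2}-o_P(1).$$

The infimum is taken for each realization of $(\boldsymbol Y,\boldsymbol S)$. It covers classical and relaxed BP with any number of iterations, and every bank of scalar channels.

### B. Sets That Depend on the Matrix

If the set may depend on $\boldsymbol S$, the threshold can move in either direction.

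*Proposition 1:* (a) There are random sets $A$, depending on $\boldsymbol S$, with $|A|/\sqrt K\to\infty$ and $d_{\rm TV}(\mu_A,\mu_A^\otimes)\to0$ in probability. (b) If $A$ consists of the $(1+o_P(1))\Gamma$ neighbors of the first chip, this distance exceeds a positive constant with probability tending to one.

## IV. The Sensitivity of One BP Iteration

### A. The Chip Node

Consider a chip with weights $s_j=\pm\Lambda^{-1/2}$ and incoming pmfs $\nu_j$. Let $q$ be the density of $N+\sum_js_jx_j$, where the $x_j\sim\nu_j$ are independent. Define
$$\alpha=\sum_js_j\langle\nu_j\rangle,\qquad w=\sum_js_j^2\operatorname{var}(\nu_j),\qquad q(\alpha+y)=\varphi_{1+w}(y)(1+r(y)),$$
where $\varphi_\sigma$ is the centered Gaussian density of variance $\sigma$. Tildes denote the same objects for a second family $\tilde\nu_j$. Put $\rho=\Lambda^{-1}\sum_j\|\tilde\nu_j-\nu_j\|$ and $R=\Lambda^{1/100}$.

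*Lemma 1:* Suppose the chip has at most $2\Gamma$ inputs. For large $K$ and all complex $|y|\le4R$,
$$|r(y)|\le\Lambda^{-1/4},\qquad|\tilde r(y)-r(y)|\le\Lambda^{-1/4}\rho.$$

*Proof:* Let
$$B(z)=e^{-wz^2/2}\prod_j\mathsf Ee^{zs_j(x_j-\langle\nu_j\rangle)}.$$
Fourier inversion and a shift of contour give
$$1+r(y)=\mathsf EB(z),\qquad z=\frac y{1+w}+\frac{\mathrm iG}{\sqrt{1+w}},\qquad G\sim\mathcal N(0,1).$$
Interpolate linearly from $(\nu_j)$ to $(\tilde\nu_j)$ with parameter $\tau$. Then $w\le C$ and $|dw/d\tau|\le C\rho$.

Suppose $|G|\le R^2$. Input $j$ contributes to $\log B$ an analytic function of $zs_j$ that vanishes to third order for every $\nu_j$. This contribution is $O(|zs_j|^3)$, and its $\tau$-derivative at fixed $z$ is $O(|zs_j|^3\|\tilde\nu_j-\nu_j\|)$. Summing over $j$, and including the dependence of $z$ on $w$, we obtain
$$|B-1|\le CR^6\Lambda^{-1/2},\qquad|dB/d\tau|\le CR^6\Lambda^{-1/2}\rho.$$

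Suppose $|G|>R^2$. Each factor of the product has modulus at most $e^{CR^2/\Lambda}$. Hence $|B|$ is at most
$$\exp\Big(CR^2+CR|G|+\frac{wG^2}{2(1+w)}\Big).$$
By the product rule, $|dB/d\tau|$ is at most this bound times $C\Lambda\rho(1+|z|)^2$. The contributions of this range to $r$ and $dr/d\tau$ are therefore $O(e^{-R^4/C})$ and $O(\rho e^{-R^4/C})$. Integrating over $\tau$ completes the proof. ∎

### B. The Symbol Node

Let $\pi$ be a law on pairs $(\nu,\tilde\nu)$ of pmfs. Define
$$v=\mathsf E_\pi\operatorname{var}(\nu),\quad\tilde v=\mathsf E_\pi\operatorname{var}(\tilde\nu),\quad\Delta=\mathsf E_\pi(\langle\tilde\nu\rangle-\langle\nu\rangle)^2,\quad\Omega=\mathsf E_\pi\|\tilde\nu-\nu\|^2.$$
Note that $\Delta\le C\Omega$.

The *star* has a root $X_0\sim P_X$ joined to $d$ chips. Each chip has $K-1$ slots, each occupied by a leaf with probability $p$. Leaf $j$ carries a pair $(\nu_j,\tilde\nu_j)\sim\pi$ and a symbol $X_j\sim\tilde\nu_j$. Edge weights are uniform on $\pm\Lambda^{-1/2}$, and all these choices are independent. Chip $l$ observes
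$$Y_l=s_lX_0+\sum_{j\in l}s_jX_j+N_l.$$
The two BP outputs are
$$b(x)\propto P_X(x)\prod_lq_l(Y_l-s_lx),\qquad\tilde b(x)\propto P_X(x)\prod_l\tilde q_l(Y_l-s_lx).\tag{6}$$
The second is the true posterior of the root. Put $u=\max_x|\log(\tilde b(x)/b(x))|$ and
$$G_1=\mathsf E(\langle\tilde b\rangle-\langle b\rangle)^2,\quad G_2=\mathsf ED(\tilde b\|b),\quad\lambda_1=\lambda,\quad\lambda_2=\tfrac12\beta\eta^2m.$$

*Lemma 2:* The following hold uniformly in $\pi$.

(a) For every $d$, $\mathsf Eu^2\le(\Lambda+d)^C\Omega$ and $G_1,G_2\le C\,\mathsf Eu^2$.

(b) If $d/\Lambda\to1$ and $\tilde v\to v_0$, then $\tilde b$ converges in law to the posterior of the scalar channel with $\gamma=1/(1+\beta v_0)$.

(c) For every $\epsilon>0$ there is $\delta>0$ with the following property. If $d/\Lambda\to1$ and $\Delta,|v-m|,|\tilde v-m|\le\delta$, then for large $K$,
$$\big|\sqrt{G_i}-\sqrt{\lambda_i\Delta}\big|\le\epsilon\sqrt\Omega+C|\tilde v-v|,\qquad i=1,2.$$

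Part (c) has no additive error depending on $\Lambda$ alone. This matters because it will be applied with $\Omega$ smaller than every power of $1/\Lambda$.

*Proof of (a):* Let chip $l$ have $d_l$ leaves, and let $q_{l\setminus j}$ be the density with leaf $j$ omitted. Along the linear interpolation,
$$\partial_\tau\log q_l(y)=\sum_{j\in l}\sum_{x'}(\tilde\nu_j-\nu_j)(x')\frac{q_{l\setminus j}(y-s_jx')}{q_l(y)}.$$
We have $|(\log q_{l\setminus j})'(y)|\le|y|+Cd_l/\sqrt\Lambda$. At $y=Y_l-s_lx$, each ratio is therefore at most $Ce^{|N_l|+Cd_l/\Lambda}$. By Cauchy–Schwarz,
$$u^2\le C\Big(\sum_ld_le^{2|N_l|+Cd_l/\Lambda}\Big)\sum_j\|\tilde\nu_j-\nu_j\|^2.\tag{7}$$
Taking expectations gives the first claim.

For a function $f$ on $\mathcal X$, let $b^f\propto\tilde be^f$. Both $\langle b^f\rangle$ and $D(\tilde b\|b^f)^{1/2}$ are Lipschitz in $f$, uniformly in $\tilde b$. For the latter, this holds because it is the square root of a nonnegative function with bounded Hessian. The second claim follows.

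*Proof of (b):* The *design* consists of the occupied slots, their pairs of pmfs, and all weights. Put
$$h_l=\tilde\alpha_l-\alpha_l,\qquad t_l=Y_l-s_lX_0-\tilde\alpha_l.$$
Call the design *regular* if, for all $l$,
$$d_l\le2\Gamma,\quad|h_l|\le R,\quad|w_l-\Gamma v/\Lambda|\le\Lambda^{-1/4},\quad|\tilde w_l-\Gamma\tilde v/\Lambda|\le\Lambda^{-1/4}.$$
Let $\mathcal G$ be the event that the design is regular and all $|t_l|\le R$. By Bernstein's inequality, $\mathsf P(\mathcal G^c)$ is smaller than every power of $1/\Lambda$. This remains true given a regular design, and also given all the data of any one leaf.

Condition on a regular design. The scores
$$\sigma_l=-(\log\tilde q_l)'(\tilde\alpha_l+t_l)=\mathsf E[N_l\mid t_l]$$
are independent and centered, with fourth moments at most 3. They are independent of $X_0$. By Lemma 1 and Cauchy's estimates, $\sigma_l=t_l/(1+\tilde w_l)+o(1)$ when $|t_l|\le R$. Their variances thus tend to $\gamma$.

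Likewise, on $\mathcal G$ the second derivatives of $\log\tilde q_l$ at the relevant arguments are $-\gamma+o(1)$. With $z=X_0-x$,
$$\tilde b(x)\propto P_X(x)\exp\Big(-z\sum_ls_l\sigma_l-\frac{\gamma z^2}2+o(1)\Big).$$
Lyapunov's central limit theorem proves (b), uniformly over regular designs.

*Proof of (c):* Let $H=\sum_ls_lh_l$. It is a sum of independent symmetric terms, one per slot, each bounded by $C/\Lambda$. Thus
$$\mathsf EH^2=(\beta+o(1))\Delta,\qquad\mathsf EH^4\le C(\Delta^2+\Delta/\Lambda).\tag{8}$$
The bound (7) also holds for $H^2$. Expand its last sum, condition on the leaf in each term, and use the conditional bound on $\mathsf P(\mathcal G^c)$ with Cauchy–Schwarz. This gives
$$\mathsf E[(u^2+H^2)1_{\mathcal G^c}]=o(\Omega).\tag{9}$$

On $\mathcal G$, Lemma 1 gives, for $|y|\le R+1$,
$$\log\frac{\tilde q_l}{q_l}(\tilde\alpha_l+y)=\text{const}+\frac{h_ly}{1+w_l}+\frac{k_ly^2}2+\psi_l(y),\qquad k_l=\frac1{1+w_l}-\frac1{1+\tilde w_l}.$$
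Here $\psi_l(y)=\log(1+\tilde r_l(y))-\log(1+r_l(y+h_l))$. By Cauchy's estimates,
$$|\psi_l'|,\ |\psi_l''|\le C\Lambda^{-1/4}(\rho_l+|h_l|).$$
Up to a term independent of $x$, $\log(\tilde b(x)/b(x))$ therefore equals $z\eta H$ plus the remainder
$$z\sum_ls_l\Big[\Big(\frac1{1+w_l}-\eta\Big)h_l+k_lt_l+\psi_l'(t_l)\Big]+O\Big(\frac1\Lambda\sum_l\big(|k_l|+\sup|\psi_l''|\big)\Big).$$

The root weights $s_l$ are independent of $\mathcal G$ and of the brackets, so the terms of the first sum are orthogonal. Moreover,
$$\mathsf E(h_l^2+\rho_l^2)\le C\Omega,\qquad\mathsf Ek_l^2\le C(\tilde v-v)^2+C\Omega/\Lambda,$$
and $\mathsf E[t_l^2\mid\text{design}]\le C$ for regular designs. The remainder, restricted to $\mathcal G$ and maximized over $x$, thus has $L^2$ norm at most
$$(C\delta+o(1))\sqrt\Omega+C|\tilde v-v|.$$

By (9) and the Lipschitz property, replacing $b$ by $b^f$ with $f(x)=x\eta H$ changes each $\sqrt{G_i}$ by at most a constant times this amount. Writing $\tilde V=\operatorname{var}(\tilde b)$, Taylor's formula gives
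$$\langle b^f\rangle-\langle\tilde b\rangle=\eta\tilde VH+O(H^2),\qquad D(\tilde b\|b^f)=\tfrac12\eta^2\tilde VH^2+O(|H|^3).$$
By (8), the error terms change $\sqrt{G_i}$ by at most $(C\delta^{1/4}+o(1))\sqrt\Delta$.

Finally, $H$ is determined by the design. By the conditional form of (b), the first two moments of $\tilde V$ given a regular design approach those of $V_\eta$ as $K\to\infty$ and $\delta\to0$. Equations (8) and (9) now give (c). ∎

## V. The Divergence from the Product

Let $\tilde{\mathcal F}$ be generated by $\mathcal F$ and the *pinned* symbols $X_1,\dots,X_n$. Let $\tilde\mu_k$ be the posterior of $X_k$ given $\tilde{\mathcal F}$. The function
$$J(n)=I(X_K;X_1,\dots,X_n\mid\boldsymbol Y,\boldsymbol S)=\mathsf ED(\tilde\mu_K\|\mu_K)$$
is nondecreasing and bounded by $\log|\mathcal X|$. For a set $B$ of at most $M$ unpinned symbols, exchangeability and the chain rule give
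$$\mathsf ED(\tilde\mu_B\|\tilde\mu_B^\otimes)=\sum_{0\le i<|B|}[J(n+i)-J(n)]\le M[J(n+M)-J(n)].\tag{10}$$
Averaging this over $n$ is the pinning argument of [8], [9].

### A. The Sandwich with a Polynomial Tail

*Lemma 3:* Let $n\le K^{1-a}$, and let $\pi$ be the empirical law of the pairs $(\mu_k,\tilde\mu_k)$, $1\le k\le K$.

(a) The empirical law of the $\mu_k$ converges weakly, in probability, to the law of the scalar posterior with $\gamma=\eta$.

(b) For every $\delta>0$, outside an event of probability at most $K^{-1+o(1)}$,
$$\Delta,\ |v-m|,\ |\tilde v-m|\le\delta,\qquad|\tilde v-v|\le\sqrt{\delta\Delta}+\xi,$$
where $\xi\ge0$ satisfies $\mathsf E\xi^2\le K^{-1+o(1)}$.

*Proof:* We use the two detectors of [1]. Fix $t$. Let $f_k$ be the posterior of $X_k$ given $\boldsymbol S$ and the chips within distance $2t-1$. Let $g_k$ be its posterior given $\mathcal F$ and all symbols at distance at least $2t$. Both depend only on the neighborhood of radius $2t$.

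By (2), this neighborhood can be coupled, with probability tending to one, to a tree with independent binomial offspring. By induction with Lemma 2(b), $f_k$ and $g_k$ converge in law to scalar posteriors. Their SNRs are iterates of (3) from below and from above, and both tend to $\eta$ as $t\to\infty$. Since $f_k$ is a conditional expectation of $g_k$, comparison of second moments gives
$$\lim_{t\to\infty}\limsup_{K\to\infty}\mathsf E\|g_k-f_k\|^2=0.$$

An average over $k$ of a bounded function of the radius-$2t$ neighborhood has variance at most $K^{-1+o(1)}$. Indeed, resampling one symbol, or one row with its noise, changes a number of terms whose second moment is at most $(C\Lambda)^{4t}$. The Efron–Stein inequality then applies. In particular, the bound holds for
$$T_1=\frac1K\sum_k(X_k-\langle f_k\rangle)^2,\qquad T_2=\frac1K\sum_k\big(\|g_k-f_k\|^2+4\chi_k\big),$$
where $\chi_k$ indicates that a pinned symbol is at distance less than $2t$ from $k$. The average of the $\chi_k$ has mean at most $n(C\Lambda)^{2t}/K=o(1)$.

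Now $\mu_k=\mathsf E[g_k\mid\mathcal F]$, and $\tilde\mu_k=\mathsf E[g_k\mid\tilde{\mathcal F}]$ when $\chi_k=0$. By Jensen's inequality,
$$\frac1K\sum_k\|\tilde\mu_k-f_k\|^2\le\mathsf E[T_2\mid\tilde{\mathcal F}],$$
and the same holds without tildes. Together with the variance bound for test functions of $f_k$, this proves (a).

Let $e$ and $\tilde e$ be the root-mean-square distances of $(\langle\mu_k\rangle)_k$ and $(\langle\tilde\mu_k\rangle)_k$ from $(\langle f_k\rangle)_k$. Then
$$v=\mathsf E[T_1\mid\mathcal F]-e^2,\qquad\tilde v=\mathsf E[T_1\mid\tilde{\mathcal F}]-\tilde e^2,\qquad|e-\tilde e|\le\sqrt\Delta\le e+\tilde e.$$
Take $t$ large. Conditional expectation does not increase variance, so Chebyshev's inequality applies. Outside an event of probability $K^{-1+o(1)}$, we have $e,\tilde e\le\sqrt\delta/2$, and both conditional expectations of $T_1$ are within $\delta/2$ of $m$. Part (b) follows with $\xi=|\mathsf E[T_1\mid\tilde{\mathcal F}]-\mathsf E[T_1\mid\mathcal F]|$. ∎

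### B. The Iterative Formula

Let $K^a\le n_0\le K^{1-a}$. Draw $n$ uniformly from the integers in $[n_0,n_0(1+1/\log K)]$, independently of everything else, and put
$$J_1=\mathsf E(\langle\tilde\mu_K\rangle-\langle\mu_K\rangle)^2,\qquad J_2=\mathsf EJ(n),\qquad M=\lceil(\Lambda\log K)^3\rceil.$$
Superscripts $+$ and $-$ denote the maximum and minimum of a quantity over the systems with $K-1$ symbols and between $L-M$ and $L$ chips. The values of $p$ and $\Lambda$ and the law of $n$ are kept fixed.

*Lemma 4:* For every $\epsilon>0$, large $K$ and $i=1,2$,
$$J_i\le\lambda_i\big(J_1^++mn_0/K\big)+\mathrm{err},\tag{11}$$
$$J_i\ge\lambda_i\big(J_1^-+mn_0/K\big)-\mathrm{err}-CMJ^+(M),\tag{12}$$
where
$$\mathrm{err}=\epsilon\Big(J_2^++\frac{n_0}K\Big)+K^{o(1)}\Big(\frac{J^+(2n_0)}{n_0}+\frac1K\Big).$$

*Proof:* Take symbol $K$ as the root, and delete it together with its $d$ chips. Given $d$, the remaining *base* is a system (1) with $K-1$ symbols and $L-d$ chips. It is independent of the deleted rows. Define $b$ and $\tilde b$ by (6), using the unpinned and pinned marginals of the base. Let $\pi$ be the empirical law of these pairs of marginals.

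The derivative bound used for (7) gives
$$\max_x|\log b(x)|+\max_x|\log\tilde b(x)|\le C+C\sum_l(1+d_l+|N_l|).$$
We may assume that $d+\sum_ld_l\le M$ and that this bound is at most $CM$. By binomial and Gaussian tail bounds, the complement contributes $O(K^{-2})$ to the expectations below.

*Step 1: Comparison with the star.* Let $\mathsf P$ be the true law. Let $\mathsf Q$ keep the law of $d$, of the base observations and of the pinned values, and attach a star with law $\pi$. Under $\mathsf Q$, the leaves are independent uniform positions in the base, and their values are drawn independently from the pinned marginals.

Under either law, two leaves coincide with probability $O(M^2/K)$. The laws of the positions differ by $O(M^2/K)$ in total variation. For distinct leaves, averaging (10) over $n$ bounds the expected divergence between the laws of their values by
$$CM^2(\log K)\,J^+(2n_0)/n_0.$$
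Hence the squared Hellinger distance between $\mathsf P$ and $\mathsf Q$ is at most
$$\zeta:=K^{o(1)}\big(J^+(2n_0)/n_0+1/K\big).$$

For distinct leaves, the posterior of the root is $\tilde\mu_K$ under $\mathsf P$ and $\tilde b$ under $\mathsf Q$. The chain rule for divergence gives the first bound below. The same argument without pins gives the second:
$$\mathsf ED(\tilde\mu_K\|\tilde b)\le\zeta,\qquad\mathsf ED(\mu_K\|b)\le MJ^+(M)+K^{-1+o(1)}.\tag{13}$$

*Step 2: Comparison of losses.* Write $X_0$ for the root and set
$$U_1=(X_0-\langle b\rangle)^2-(X_0-\langle\tilde b\rangle)^2,\qquad U_2=\log\frac{\tilde b(X_0)}{b(X_0)}.$$
Since $b$ is $\mathcal F$-measurable and $\tilde b$ is $\tilde{\mathcal F}$-measurable,
$$\begin{aligned}
J_1&=\mathsf E_{\mathsf P}U_1+\mathsf E(\langle\tilde\mu_K\rangle-\langle\tilde b\rangle)^2-\mathsf E(\langle\mu_K\rangle-\langle b\rangle)^2,\\
J_2&=\mathsf E_{\mathsf P}U_2+\mathsf ED(\tilde\mu_K\|\tilde b)-\mathsf ED(\mu_K\|b).
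\end{aligned}\tag{14}$$
The last two terms of each line are bounded by (13) and Pinsker's inequality. For the upper bound (11), the last term is simply dropped. Thus (11) requires no independence in the unpinned system.

We have $\mathsf E_{\mathsf Q}U_i=\mathsf EG_i$. Lemma 2(a) gives $\mathsf E_{\mathsf Q}U_i^2\le K^{o(1)}\mathsf E\Omega$, and $|U_i|\le CM$. Factor the difference of the two densities into the difference and the sum of their square roots. Cauchy–Schwarz then gives
$$|\mathsf E_{\mathsf P}U_i-\mathsf E_{\mathsf Q}U_i|\le2\sqrt{\zeta\,\mathsf E_{\mathsf Q}U_i^2}+CM\zeta\le\epsilon\,\mathsf E\Omega+K^{o(1)}\zeta.\tag{15}$$

*Step 3: Evaluation on the star.* Separate the pinned and unpinned symbols of the base. Pinsker's inequality and Lemma 3(a) give
$$\mathsf E[\Omega\mid d]\le2J_2^++Cn_0/K,\qquad\mathsf E[\Delta\mid d]=(1+o(1))\big(J_1^{\rm base}+mn_0/K\big).\tag{16}$$

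Suppose $|d-Lp|\le\Lambda^{3/4}$. Apply Lemmas 2(c) and 3(b) with $\delta$ small. Outside an event of probability $K^{-1+o(1)}$,
$$|G_i-\lambda_i\Delta|\le\epsilon\Omega+C\epsilon^{-1}\xi^2.$$
By Lemma 2(a), the exceptional event contributes $K^{-1+o(1)}$.

The remaining values of $d$ have probability smaller than every power of $1/\Lambda$, even after weighting by $(\Lambda+d)^C$. By Lemma 2(a) and (16), they contribute $o(J_2^++n_0/K)$.

Combining these estimates with (13)–(16), using $J_1\le CJ_2$, and rescaling $\epsilon$ proves the lemma. ∎

### C. Proof of Theorem 1

We first bound the order of $J$. Choose $\omega>0$ with $\lambda+\omega\lambda_2<1$, and put $F=J_1+\omega J_2$. For small $\epsilon$, (11) gives a constant $\lambda'<1$ such that
$$F\le\lambda'F^++Cn_0/K+K^{o(1)}J^+(2n_0)/n_0.$$
Iterate this $\lceil\log^2K\rceil$ times. Only $K^{o(1)}$ rows and columns are deleted, and $F$ is bounded. Since $J(n_0)\le J_2$,
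$$J(n_0)\le Cn_0/K+K^{o(1)}\max J(2n_0)/n_0,\tag{17}$$
where the maximum is over the systems reached.

Consider the assertion that
$$J(n)\le Cn/K+K^{o(1)}n^{-j}$$
along every sequence (2), for every $a>0$ and $K^a\le n\le K^{1-a}$. It is trivial for $j=0$. Since $K^{-1+o(1)}=o(n/K)$, (17) carries it from $j$ to $j+1$. Taking $j>1/a$ yields
$$J(n)\le Cn/K\qquad(K^a\le n\le K^{1-a})\tag{18}$$
for large $K$, with $C$ independent of $a$. By monotonicity and (10),
$$J(|B|)+\mathsf ED(\mu_B\|\mu_B^\otimes)\le K^{-1+o(1)}\qquad\text{whenever }|B|=K^{o(1)}.\tag{19}$$

By (18) and (19), all error terms in (11) and (12) are at most $(C\epsilon+o(1))n_0/K$. Let $\ell^+$ and $\ell^-$ be the supremum and infimum of the limit points of $KJ_1/n_0$ over all permitted sequences. They are finite, and
$$\ell^+\le\lambda(\ell^++m),\qquad\ell^-\ge\lambda(\ell^-+m).$$
Both therefore equal $\lambda m/(1-\lambda)$. The case $i=2$ now gives
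$$KJ_2/n_0\to\frac{\lambda_2m}{1-\lambda}=2\theta.$$

Since $J(n_0)\le J_2\le J(\lfloor n_0(1+1/\log K)\rfloor)$, it follows that $J(n)=(2\theta+o(1))n/K$, uniformly on every range $K^a\le n\le K^{1-a}$.

Finally, $\mathsf ED(\mu_A\|\mu_A^\otimes)=\sum_{i<n}J(i)$. The terms with $i<K^{a/2}$ contribute $O(K^{a-1})=o(n^2/K)$. The others sum to $(\theta+o(1))n^2/K$. ∎

## VI. Short Paths and Total Variation

The distances in Theorems 2 and 3 cannot decrease when $A$ grows, so it suffices to treat $0<c<\infty$. By exchangeability, $A$ may be taken uniformly random. With high probability it is then nested between two independent-inclusion samples of slightly smaller and slightly larger mean size. We therefore let $A$ contain each symbol independently with probability $c/\sqrt K$. By Theorem 1, $\mathsf ED(\mu_A\|\mu_A^\otimes)\to c^2\theta$ for this set too.

Fix an integer $t\ge1$. A *link of length* $j\le t$ is a path through $j$ chips whose two end symbols lie in $A$. Let $E$ be the set of ends of all links. We show that $E$ accounts for at least a fraction $1-\lambda^t$ of the divergence.

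### A. The Law of the Links

Let $Z_j$ be the number of paths through $j$ chips that join two symbols. Direct counting gives $\mathsf EZ_j\sim K(\Lambda\Gamma)^j/2$. The Efron–Stein inequality gives $\operatorname{var}Z_j\le K^{1+o(1)}$.

We use the process approximation of [14, Theorem 2]. Suppose each indicator in a family is independent of all those outside its neighborhood. Then the family is within $C(b_1+b_2)$ in total variation of a Poisson process with the same means. Here $b_1$ sums the products of means over neighboring pairs, and $b_2$ sums the joint probabilities over distinct neighboring pairs.

Given $\boldsymbol S$, call two paths neighbors if they share an end. The expected number of pairs sharing an end is at most $K^{1+o(1)}$. The expected number of distinct pairs sharing both ends is at most $K^{o(1)}$, since their union contains a cycle. Thus $\mathsf E(b_1+b_2)\le K^{-1/2+o(1)}$. The links may therefore be replaced by a Poisson process of intensity $c^2/K$ on the paths. Its paths are disjoint with probability tending to one.

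Compare this with the following *planted* model. For each $j$, draw a Poisson number of paths with mean $c^2\mathsf EZ_j/K$. Place them uniformly in the complete bipartite graph, and condition $\boldsymbol S$ to contain their edges. On disjoint paths, the likelihood ratio of the two models is
$$\exp\Big(\frac{c^2}K\sum_{j\le t}(Z_j-\mathsf EZ_j)\Big)=1+o_P(1).$$
We may thus prove convergence in probability in the planted model. It has $(1+o_P(1))c^2(\Lambda\Gamma)^j/2$ links of length $j$.

Delete the chips on these links. The remaining base is an unconditioned system (1). The deleted chips have $K^{o(1)}$ neighbors in total. Apart from the incidences prescribed by the paths, these are with high probability distinct, and can be coupled with independent uniform symbols.

By (19) and Pinsker's inequality, we may replace their joint base posterior by the product of their base marginals $\nu_k$. This changes $\mu_E$ by at most $K^{-1/2+o(1)}$ in expected total variation. The change in $\mu_E^\otimes$ is at most $|E|$ times the change in $\mu_E$, so it is also negligible. After this replacement, different links are independent under the posterior.

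### B. The Posterior on One Link

Let a link have symbols $x_0,\dots,x_j$, with base marginals $\nu_0,\dots,\nu_j$ and variances $v_0,\dots,v_j$. Its $i$th chip contributes the factor
$$q_i(Y_i-sx_{i-1}-s'x_i),$$
where $q_i$ is formed from the other neighbors of that chip.

Apply Lemma 3(a), Bernstein's inequality and a union bound over the $\Lambda^{O(1)}$ link chips. With high probability, they all have at most $2\Gamma$ neighbors, $w_i=\beta m+o(1)$ and $|Y_i-\alpha_i|\le R$. Lemma 1 then gives $(\log q_i)'=O(R)$ and $(\log q_i)''=-\eta+o(1)$ at the relevant arguments.

Up to a constant, and up to factors $1+o(1)$ that each depend on only one symbol, the chip factor is therefore
$$1+\Lambda^{-1}\big(\pm\eta x_{i-1}x_i+o(1)\big).$$
The posterior on the link is a Markov chain with marginals $\nu_i(1+o(1))$. Put $\bar x_i=x_i-\langle\nu_i\rangle$. The density of an adjacent pair, relative to the product of its marginals, is $1+\phi_i$, where
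$$\phi_i=\Lambda^{-1}\big(\pm\eta\bar x_{i-1}\bar x_i+o(1)\big).$$

Each $\phi_i$ has exactly zero mean in either argument. When $\prod_i(1+\phi_i)$ is averaged over the internal symbols, only the constant term and the full product survive. The two ends thus have relative density $1+\phi$, where
$$\phi=\Lambda^{-j}\big(\pm\eta^jv_1\cdots v_{j-1}\,\bar x_0\bar x_j+o(1)\big),\tag{20}$$
uniformly over the links.

### C. Proofs of Theorems 2 and 3 and Proposition 1

*Proof of Theorem 2:* By (20), Lemma 3(a) and the law of large numbers,
$$\sum_{\rm links}\mathsf E_{\mu_E^\otimes}\phi^2\ \to\ \frac{c^2}2\sum_{j=1}^t(\beta\eta^2)^j(\mathsf EV_\eta^2)^{j-1}m^2=2\theta_t,\qquad\theta_t:=c^2\theta(1-\lambda^t),$$
in probability. Under $\mu_E^\otimes$, the variables $\phi$ are independent, centered and uniformly $O(1/\Lambda)$. Under $\mu_E$, they are independent with means $\mathsf E_{\mu_E^\otimes}\phi^2$.

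By the central limit theorem, the log-likelihood ratio $\sum\log(1+\phi)$ converges to $\mathcal N(-\theta_t,2\theta_t)$ under $\mu_E^\otimes$ and to $\mathcal N(\theta_t,2\theta_t)$ under $\mu_E$. Returning to the original model,
$$d_{\rm TV}(\mu_E,\mu_E^\otimes)\to2\Phi\big(\sqrt{\theta_t/2}\big)-1\quad\text{in probability}.\tag{21}$$
Data processing, lower semicontinuity of divergence and Fatou's lemma also give $\liminf\mathsf ED(\mu_E\|\mu_E^\otimes)\ge\theta_t$.

The chain rule reads
$$D(\mu_A\|\mu_A^\otimes)=D(\mu_E\|\mu_E^\otimes)+D\big(\mu_A\,\|\,\mu_E\times\mu_{A\setminus E}^\otimes\big).$$
With Theorem 1, it follows that
$$\limsup\mathsf ED\big(\mu_A\,\|\,\mu_E\times\mu^\otimes_{A\setminus E}\big)\le c^2\theta\lambda^t.\tag{22}$$
By the triangle and Pinsker inequalities, $d_{\rm TV}(\mu_A,\mu_A^\otimes)$ differs in mean from the left side of (21) by at most $(c^2\theta\lambda^t/2)^{1/2}+o(1)$. Let $t\to\infty$. ∎

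*Proof of Theorem 3:* Take $t=1$. By (20), the ends of a link have covariance $\Lambda^{-1}(\pm\eta v_0v_1+o(1))$. The squared covariances therefore sum to
$$\tfrac12c^2\beta\eta^2(\mathsf EV_\eta^2)^2+o_P(1).$$
A pair with covariance $\varrho$ is at total variation distance at least $|\varrho|/C$ from every product pmf. Its Hellinger affinity with every product pmf is thus at most $e^{-\varrho^2/C}$. Affinities multiply over the independent links, and total variation is at least one minus the affinity. This proves the bound for $E$, and hence for $A$. ∎

*Proof of Proposition 1:* (a) The set $A\setminus E$ has $(c+o_P(1))\sqrt K$ elements. By (22), its expected divergence from the product is at most $c^2\theta\lambda^t+o(1)$. Let $c$ and $t$ grow sufficiently slowly, with $c^2\lambda^t\to0$.

(b) Delete the first chip and use (19) as in Section VI-A. The posterior of its neighbors may be taken proportional to
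$$\varphi_1(Y_1-W)\prod_k\nu_k(x_k),\qquad W=\sum_kS_{1k}x_k.$$
Under $\prod_k\nu_k$, the centered sum $W-\alpha$ is asymptotically $\mathcal N(0,\beta m)$, and $Y_1-\alpha$ is bounded in probability. Under the posterior, $W$ is therefore asymptotically Gaussian with variance $\beta m/(1+\beta m)$.

By Lemma 1, the posterior marginals are $\nu_k(1+o(1))$. Under their product, $W$ is asymptotically Gaussian with variance $\beta m$. These two laws remain separated whatever their means are. ∎

## VII. Conclusion

For the sparse ensemble considered here, with a unique and strictly stable fixed point, one distribution per symbol describes the joint posterior of $o(\sqrt K)$ prescribed symbols and of no more. The loss at the threshold depends only on the load, the efficiency and the slope of the fixed-point map.

The converse applies to BP with any number of iterations. The positive part concerns the exact marginals. Whether BP on the graph with cycles computes them accurately enough to reach every $n=o(\sqrt K)$ is not settled here. Dense matrices and the tangent case $\lambda=1$ are also left open.
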